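# The Joint Cost of the Two Proximal Information Conditions Is a Minimal Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. (2026) bound the errors of the outcome and treatment bridges by two conditional mutual informations, $I(U;Z|W)$ and $I(U;W|Z)$. We ask how small the two can be at the same time. For a continuous confounder, accurate proxies are not enough: the sum stays bounded away from zero as the noise level $\sigma$ vanishes. We therefore pass each proxy through an arbitrary randomized encoder that must remain useful for inferring $U$, and we determine the optimum, including its constant. It equals $\sigma\log(1/\sigma)$ times the least weighted perimeter of a sufficiently informative partition of the confounder space. All encoders of this order are asymptotically stratifications. For asymptotically Gaussian proxies we obtain the whole trade-off curve at this order in closed form, and for a bivariate confounder with isotropic noise hexagonal bins are optimal at high resolution. In this regime the outcome, treatment and doubly robust estimators built from the bridges of Meng et al. share one bias.

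## 1 INTRODUCTION

### 1.1 Proximal Methods & Two Information Conditions

Covariate adjustment fails when a common cause $U$ of the treatment $A$ and the outcome $Y$ goes unrecorded. Proximal methods replace $U$ by an outcome control $W$ and a treatment control $Z$. They recover the causal effect from bridge functions that solve integral equations (Miao et al., 2018; Cui et al., 2024).

Meng et al. (2025, 2026) construct approximate bridges by averaging over the posterior of $U$. Given covariates $x$ and treatment $a$, the mean errors in the two equations are at most

$$CR\sqrt{2I(U;Z|W,x,a)}\qquad\text{and}\qquad CR\sqrt{2I(U;W|Z,x,a)},\tag{1}$$

where $C$ is a Lipschitz constant and $R$ bounds $\|U\|$. The 2026 paper reads this pair as a call for two strong proxies, and it leaves the design of proxies open.

The two conditions compete, because a proxy that becomes more informative also becomes less redundant. This raises our question: *if each proxy may be processed in any way, how small can both informations be while the proxies remain informative?*

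### 1.2 Contributions

- We show that accurate, unprocessed proxies of a continuous confounder never make both informations vanish (Proposition 1).
- We prove that encoders with informations of order $\sigma\log(1/\sigma)$ converge to partitions of finite perimeter (Theorem 2), and we find the exact optimum (Theorem 3). The confounder density, noise law, dimension and measure of informativeness are general.
- We give the trade-off region for asymptotically Gaussian proxies, and explicit optimal designs in dimensions one and two (Corollaries 4 and 5).
- We identify the causal bias that accompanies small values of (1) (Corollary 6).

### 1.3 Related Work

The same pair of conditions is the redundancy assumption of multi-view learning (Sridharan and Kakade, 2008; Federici et al., 2020). When both informations are exactly zero, the double Markovity lemma reduces the proxies to a common part (Gács and Körner, 1973; Csiszár and Körner, 2011). Wentworth and Lorell (2025) study approximate versions under the name natural latents. Our Lemma 8 is an elementary statement of this type.

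Separate encoding of two correlated sources is studied by Pichler et al. (2016) and Dikshtein et al. (2022). The latter observe that quantizers can beat Gaussian encoders at high correlation. The best published lower bound we know for our problem comes from Gaussian strong data processing (Erkip and Cover, 1998) and has order $\sigma^2$.

Convergence of nonlocal disagreement energies to perimeters is classical (Alberti and Bellettini, 1998; Esedoğlu and Otto, 2015), and Appendix B.3 is a calibration argument in the spirit of Pagliari (2020). Those results start from sets or phase functions. Our main new step, Lemma 9, produces such sets from arbitrary stochastic encoders without losing a constant factor.

## 2 ENCODED PROXIES

### 2.1 Assumptions

Probabilities are conditional on fixed $(X,A)=(x,a)$ unless stated otherwise. The proximal assumptions then give $W\perp Z\mid U$. We consider models indexed by a noise level $\sigma\to0$, and write $L=\log(1/\sigma)$.

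- *(Bounded confounder.)* $U$ lies in a bounded convex open set $\Omega\subset\mathbb R^d$. Its density converges uniformly to a function $p$ that is continuous and positive on $\bar\Omega$.

For the proxy $W$, there are probability densities $\rho_W(u,\cdot)$ on $\mathbb R^d$, jointly continuous on $\bar\Omega\times\mathbb R^d$ and with uniformly bounded second moments. With $\epsilon_W\sim\rho_W(u,\cdot)$, we assume:

- *(Estimation.)* Some statistic $\hat W$ of $W$ has $\sup_u\mathbb E[\|\hat W-u\|^2\mid U=u]=O(\sigma^2)$. Given $U=u_\sigma\to u\in\Omega$, the error $(\hat W-u_\sigma)/\sigma$ converges in law to $\epsilon_W$.
- *(Simulation.)* Some Markov kernel, not depending on $u$, turns $u+\sigma\epsilon_W$ into a variable whose law is within $o(1)$ of $P_{W|u}$ in total variation (TV), uniformly in $u$.

We assume the same for $Z$. In words, each proxy is asymptotically worth one noisy reading of $U$. By projection, we may take $\hat W,\hat Z\in\bar\Omega$.

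These assumptions cover $W=U+\sigma\epsilon_W$ and $Z=U+\sigma\epsilon_Z$ for any continuous noise densities with finite variance and any continuous positive propensity $p(A=a|U,Z)$. They also cover proxies made of $n$ Bernoulli$(U)$ items, with $\sigma=n^{-1/2}$ and $\bar\Omega\subset(0,1)$. In that case simulation follows from the local limit theorem by rounding.

### 2.2 Encoders and Their Risk

Encoders are Markov kernels $W\mapsto S$ and $Z\mapsto T$, with independent randomness and outputs in standard Borel spaces. They may depend on $\sigma$. The pair $(S,T)$ is again a pair of proxies, and (1) applies to it with

$$I_o=I(U;T|S),\qquad I_t=I(U;S|T).$$

For $0<\lambda<1$, put $I_\lambda=\lambda I_o+(1-\lambda)I_t$.

Constant encoders give $I_\lambda=0$, so we must require the outputs to be informative. Fix a bounded measurable loss $\ell$ on a countable action set, and let

$$\mathcal R(S)=\inf_{\mathsf d}\mathbb E\,\ell(U,\mathsf d(S)).$$

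Examples are the mean squared error for $U$ and the non-coverage of a credible set of prescribed volume. In both, a countable dense set of actions suffices. Our object is

$$J_{\lambda,\sigma}(r)=\inf\{I_\lambda:\ \mathcal R(S)\le r,\ \mathcal R(T)\le r\}.$$

### 2.3 Partitions and Their Cost

For a countable partition $\Pi=(E_i)$ of $\Omega$, let $\Pi(u)$ be the label of the cell containing $u$. Let $\mathcal R(\Pi)$ be the risk of observing $\Pi(U)$ when $U\sim p$.

We say that $S$ *converges to* $\Pi$ if there are decoders $\hat\imath_\sigma$ and laws $Q_{i,\sigma}$ with

$$P\big(\hat\imath_\sigma(S)\ne\Pi(U)\big)\to0,\qquad \mathbb E\,\mathrm{TV}\big(P_{S|U},Q_{\Pi(U),\sigma}\big)\to0.$$

Each of $S$ and $\Pi(U)$ can then be simulated from the other with vanishing error. Hence $\mathcal R(S)\to\mathcal R(\Pi)$ for every bounded loss.

Let $N=\epsilon_Z-\epsilon_W$, with the two noises drawn independently at $u$. Define

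$$\tau_\lambda(u,\nu)=\min_{s\in\mathbb R}\mathbb E\big[\lambda(\langle N,\nu\rangle-s)_++(1-\lambda)(s-\langle N,\nu\rangle)_+\big].\tag{2}$$

This is the loss of quantile regression, and it is minimized at a $\lambda$-quantile of $\langle N,\nu\rangle$. The function $\tau_\lambda$ is continuous and positive for $u\in\bar\Omega$ and unit vectors $\nu$. Set

$$F_\lambda(E)=\int_{\partial^*E\cap\Omega}p(u)\,\tau_\lambda(u,\nu_E(u))\,d\mathcal H^{d-1},\qquad F_\lambda(\Pi)=\sum_iF_\lambda(E_i).$$

Here $\partial^*E$ is the reduced boundary and $\nu_E$ is the outer normal. We put $F_\lambda(E)=\infty$ if $E$ does not have locally finite perimeter. Ambrosio et al. (2000) cover the standard facts about such sets that we use.

## 3 INFORMATION IN ENCODED PROXIES

### 3.1 Unprocessed Proxies

In the Gaussian structural equation model of Meng et al. (2026, Section 3.3) with randomized treatment, adding precisions gives

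$$e^{-2I(U;Z|W)}+e^{-2I(U;W|Z)}=1+\frac{\mathrm{Var}(U|W,Z)}{\mathrm{Var}(U)}.$$

For accurate proxies, the larger information is therefore at least $\frac12\log2-o(1)$. The obstruction is general.

**Proposition 1** *Under the assumptions of Section 2.1,*
$$\liminf_{\sigma\to0}\,[I(U;Z|W)+I(U;W|Z)]>0.$$

The proof is in Appendix A. Either information alone is easy to reduce. Take $S=\hat W$ and $T=\hat Z+\varsigma G$, with $G$ standard Gaussian and $\varsigma$ fixed. Then $I_o\le\mathbb E\|\hat Z-\hat W\|^2/(2\varsigma^2)=O(\sigma^2)$. Reducing both costs much more.

### 3.2 Structure and Exact Cost

**Theorem 2** *Suppose $I_o+I_t=O(\sigma L)$ along a sequence $\sigma\to0$. Then, along a subsequence, $S$ and $T$ converge to the same partition $\Pi$, and*

$$\liminf\frac{I_\lambda}{\sigma L}\ge F_\lambda(\Pi)\qquad\text{for every }0<\lambda<1.$$

**Theorem 3** *Let $V_\lambda(r)=\inf\{F_\lambda(\Pi):\mathcal R(\Pi)\le r\}$. Then*

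$$V_\lambda(r)\le\liminf_{\sigma\to0}\frac{J_{\lambda,\sigma}(r)}{\sigma\log(1/\sigma)}\le\limsup_{\sigma\to0}\frac{J_{\lambda,\sigma}(r)}{\sigma\log(1/\sigma)}\le V_\lambda(r-).$$

*In particular, the limit exists and equals $V_\lambda(r)$ for all but countably many $r$. Deterministic encoders with finitely many outputs attain the upper bound.*

Theorems 2 and 3 are proven in Appendices B and C. They show that randomization and continuous latent codes give no advantage at leading order.

### 3.3 The Trade-off Between the Two Bridges

Suppose $\epsilon_W$ and $\epsilon_Z$ are centered Gaussians, and let $\Sigma(u)=\mathrm{Cov}(N)$. Write $\varphi,\Phi$ for the standard normal density and distribution function. Define

$$\mathcal P(r)=\inf_{\mathcal R(\Pi)\le r}\sum_i\int_{\partial^*E_i\cap\Omega}p\,\sqrt{\nu^\top\Sigma\nu}\ d\mathcal H^{d-1},\qquad \psi(s)=\varphi(s)-s(1-\Phi(s)).$$

**Corollary 4** *We have $V_\lambda=\varphi(\Phi^{-1}(\lambda))\,\mathcal P$. Let $r$ be a continuity point of $\mathcal P$ with $0<\mathcal P(r)<\infty$, and let $c_o,c_t$ be finite. Encoders of risk at most $r$ with*

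$$\limsup \frac{I_o}{\sigma L}\le c_o,\qquad\limsup \frac{I_t}{\sigma L}\le c_t$$

*exist if and only if, for some $s\in\mathbb R$,*

$$c_o\ge\mathcal P(r)\,\psi(s)\qquad\text{and}\qquad c_t\ge\mathcal P(r)\,\psi(-s).$$

The dimension, the density and the loss thus affect only the scale of the frontier. In units of $\mathcal P(r)$, the balanced point is about $(0.40,0.40)$, and $s=1$ gives about $(0.08,1.08)$.

### 3.4 Illustration with Credible Sets

Take Gaussian noise with $\Sigma$ equal to the identity. Require each encoded proxy to yield a credible set for $U$ of volume at most $v$ and overall coverage at least $1-r\in(0,1)$.

**Corollary 5** *Let $\sigma\to0$, taking either the lower or the upper limit, and then let $v\to0$. The optimal value of $(I_o+I_t)/(\sigma L)$ is asymptotic to*

$$\sqrt{\frac8\pi}\ \frac{1-r}{v}\quad(d=1),\qquad\qquad \sqrt{\frac8\pi}\ \frac{12^{1/4}(1-r)}{\sqrt v}\quad(d=2).$$

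*These values do not depend on $p$. They are attained by equal intervals and by regular hexagons, respectively.*

The planar case uses the honeycomb theorem of Hales (2001).

### 3.5 Bias of the DR Estimator

Suppose there is no arrow $W\to Y$, and that $b_Y(u)=\mathbb E[Y|U=u]$ is bounded and does not depend on $\sigma$. Suppose the inverse propensity $1/p(A=a|U=u)$ converges uniformly to a bounded function $b_A$. The bridges behind (1) are

$$h(S)=\mathbb E[b_Y(U)|S],\qquad q(T)=\mathbb E[1/p(A=a|U)\mid T].$$

Consider the means, over both treatment arms, of the three scores $h$, $\mathbb I(A=a)qY$ and $h+\mathbb I(A=a)q(Y-h)$. The last is the doubly robust (DR) score.

**Corollary 6** *Along the subsequence of Theorem 2, all three scores have the same limiting bias for $\mathbb E[Y|do(A=a),x]$, namely*

$$-\frac{\mathbb E\,\mathrm{Cov}\big(b_A(U),b_Y(U)\mid\Pi(U)\big)}{\mathbb E\,b_A(U)},\qquad U\sim p.$$

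*If $d=1$ and $b_A,b_Y$ are monotone with slopes bounded away from zero, its magnitude is at least $c/(1+F_{1/2}(\Pi))^2$. The constant $c>0$ depends only on the model.*

In the monotone case, then, encoders that bring (1) down to its optimal order leave a bias that the DR combination does not remove. The corollaries are proven in Appendix D.

## 4 ENCODER SPECIFICATION

Let $(E_1,\dots,E_k)$ be a polyhedral partition, meaning that its interfaces lie in finitely many hyperplanes. Let $D_i(u)$ be the distance from $u$ to the union of the cells other than $E_i$. Choose continuous offsets $s_i:\bar\Omega\to[-K,K]$, and set

$$S=i\ \text{ if }D_i(\hat W)>\sigma\big(K+s_i(\hat W)\big),\qquad T=i\ \text{ if }D_i(\hat Z)>\sigma K.\tag{3}$$

An encoder outputs $0$ if no cell qualifies. So each encoder reports a stratum, and abstains in a thin guard band around the interfaces. Widening the band for $S$ lowers $I_o$ and raises $I_t$.

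**Proposition 7** *The encoders (3) converge to the partition, and*

$$\limsup\frac{I_o}{\sigma L}\le\sum_i\int_{\partial^*E_i\cap\Omega}p\,\mathbb E(\langle N,\nu\rangle-s_i)_+,\qquad \limsup\frac{I_t}{\sigma L}\le\sum_i\int_{\partial^*E_i\cap\Omega}p\,\mathbb E(s_i-\langle N,\nu\rangle)_+.$$

The proof is in Appendix C.

## 5 CONCLUSIONS

The two information conditions reach their joint optimal order only when the proxies are reduced to a common stratification, and their least values are set by its perimeter. Minimizing (1) is therefore a poor stand-alone criterion for proxy design.

Our lower bounds concern the informations in (1). The true bridge errors can be much smaller. The results are asymptotic, hold in fixed dimension, and come with no convergence rate. We have not described the frontier when one information is of larger order than $\sigma\log(1/\sigma)$.

# Appendix

## A From Encoders to Sets

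### A.1 A dichotomy

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities

$$\mathrm{TV}\le H,\qquad H^2\le D_{\rm KL},\qquad P(B)\le2Q(B)+2H^2(P,Q).\tag{4}$$

Since $S\perp T\mid U$, we have $I_o=\mathbb E D_{\rm KL}(P_{T|U}\|P_{T|S})$, and symmetrically for $I_t$. Put

$$\alpha_u(s)=H^2(P_{T|u},P_{T|s}),\qquad\beta_u(t)=H^2(P_{S|u},P_{S|t}).$$

For $0<\eta\le1/128$, call $u$ *good* if $\int\alpha_u\,dP_{S|u}+\int\beta_u\,dP_{T|u}\le\eta$. Markov's inequality gives

$$P(U\text{ is not good})\le(I_o+I_t)/\eta.\tag{5}$$

**Lemma 8** *For good $u,u'$, consider the pairs $(P_{S|u},P_{S|u'})$ and $(P_{T|u},P_{T|u'})$. Either both Hellinger distances are at most $\sqrt{8\eta}$, or both TV distances exceed $1/2$. The first alternative is an equivalence relation on good points.*

*Proof.* For every $s$, we have $H^2(P_{T|u},P_{T|u'})\le2\alpha_u(s)+2\alpha_{u'}(s)$. Integrating against $P_{S|u}\wedge P_{S|u'}$ gives

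$$\big(1-\mathrm{TV}(P_{S|u},P_{S|u'})\big)\,H^2(P_{T|u},P_{T|u'})\le4\eta.$$

The same holds with $S$ and $T$ exchanged. If one pair has TV distance at most $1/2$, the other pair has $\mathrm{TV}\le H\le\sqrt{8\eta}\le1/4$. The exchanged inequality then bounds $H$ for the first pair. Transitivity follows from $2\sqrt{8\eta}\le1/2$. ∎

### A.2 Proof of Proposition 1

Take $S=W$ and $T=Z$, and suppose $I_o+I_t\to0$ along a sequence. Set $\eta=\sqrt{I_o+I_t}+\sigma$.

By compactness of $\bar\Omega$, there is a small vector $z\ne0$ such that $t(u)=\mathrm{TV}(\rho_W(u,\cdot),\rho_W(u,\cdot-z))<1/2$ for all $u$. Also $t(u)>0$, because no probability density is periodic. Moreover

$$\mathrm{TV}(P_{W|u},P_{W|u+\sigma z})\to t(u).$$

Simulation gives the upper bound in this limit. Estimation and weak lower semicontinuity of TV give the lower bound.

By (5), along a subsequence, almost every $u$ has both $u$ and $u+\sigma z$ eventually good. This contradicts Lemma 8. ∎

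### A.3 Rounding without loss

For sets of outputs $\mathcal S,\mathcal T$, write $\phi(u)=P_{S|u}(\mathcal S)$ and $\gamma(u)=P_{T|u}(\mathcal T)$. Define the truncated disagreement

$$\mathcal E(\mathcal S,\mathcal T)=\mathbb E\Big[\lambda\,\phi(1-\gamma)\,\mathbb I\{1-\gamma\ge\tfrac1L\}+(1-\lambda)\,\gamma(1-\phi)\,\mathbb I\{1-\phi\ge\tfrac1L\}\Big].$$

The truncation discards rare false alarms in the interior of a cell, which can carry almost no information.

**Lemma 9** *Suppose $I_o+I_t=O(\sigma L)$. For small $\sigma$ there are finitely many disjoint sets $E_{i,\sigma}$ that cover all but $o(1)$ of $\Omega$. On each of them, $P_{S|u}$ and $P_{T|u}$ vary by $o(1)$ in TV. For each $\lambda$ there are disjoint sets $\mathcal S_i$ and disjoint sets $\mathcal T_i$ with $\phi_i,\gamma_i\ge1-o(1)$ on $E_{i,\sigma}$ and*

$$\sum_i\mathcal E(\mathcal S_i,\mathcal T_i)\le(1+o(1))\,I_\lambda/L.\tag{6}$$

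*All $o(1)$ terms are uniform in $i$.*

*Proof.* Take $\eta=\sigma L^2$, $\Lambda=\log(1/\eta)\sim L$ and $\theta_*=L^{-1/2}$. Then $L\eta^{\theta_*}\to0$.

Let the $E_{i,\sigma}$ be the equivalence classes of Lemma 8. By (5), they cover all but $O(1/L)$ of $\Omega$. They are finite in number, because simulation places $P_{S|u}$ within $o(1)$ of a TV-continuous family indexed by the compact set $\bar\Omega$.

Choose $u_i\in E_{i,\sigma}$. For $\theta\in[\theta_*,1-\theta_*]$, set

$$\mathcal S_i^\theta=\{\alpha_{u_i}\le\eta^\theta\},\qquad\mathcal T_i^\theta=\{\beta_{u_i}\le\eta^\theta\}.$$

These sets shrink as $\theta$ grows. For different $i$ they are disjoint, since $2\eta^{\theta_*/2}<1/2$ and different classes are more than $1/2$ apart in $H$. Since $u_i$ is good, Markov's inequality gives

$$P_{S|u_i}(S\notin\mathcal S_i^\theta)\le\eta^{1-\theta},\qquad P_{T|u_i}(T\notin\mathcal T_i^\theta)\le\eta^{1-\theta}.\tag{7}$$

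Hence $\phi_i^\theta,\gamma_i^\theta\ge1-\eta^{\theta_*}-\sqrt{8\eta}$ on $E_{i,\sigma}$.

Now fix any $u\in\Omega$ and any $s\in\mathcal S_i^{\theta_*}$. The set

$$\Theta=\{\theta\in[\theta_*,1-\theta_*]:\ s\in\mathcal S_i^\theta,\ 1-\gamma_i^\theta(u)\ge1/L\}$$

is an interval. Suppose it is nonempty, and let $\theta_1$ be its right endpoint. Define

$$G(t)=\Lambda\int_\Theta\mathbb I\{t\notin\mathcal T_i^\theta\}\,d\theta.$$

The indicator is nondecreasing in $\theta$, so

$$e^{G(t)}-1=\Lambda\int_\Theta\eta^{\theta-\theta_1}\,\mathbb I\{t\notin\mathcal T_i^\theta\}\,d\theta.$$

We have $\alpha_{u_i}(s)\le\eta^{\theta_1}$, so (4) and (7) give $P_{T|s}(T\notin\mathcal T_i^\theta)\le2\eta^{\theta_1}+2\eta^{1-\theta}$. Therefore

$$\int(e^G-1)\,dP_{T|s}\le\Lambda\int_\Theta(2\eta^\theta+2\eta^{1-\theta_1})\,d\theta\le4\Lambda\eta^{\theta_*}|\Theta|\le4L\eta^{\theta_*}\int G\,dP_{T|u}.$$

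The last step uses $1-\gamma_i^\theta(u)\ge1/L$ on $\Theta$. The variational inequality $D_{\rm KL}(P\|Q)\ge\int G\,dP-\int(e^G-1)\,dQ$ now yields

$$D_{\rm KL}(P_{T|u}\|P_{T|s})\ge(1-4L\eta^{\theta_*})\,\Lambda\int_\Theta(1-\gamma_i^\theta(u))\,d\theta.$$

This also holds when $\Theta$ is empty. Integrate over $(U,S)$, using disjointness in $i$:

$$I_o\ge(1-o(1))\,L\int_{\theta_*}^{1-\theta_*}\sum_i\mathbb E\big[\phi_i^\theta(1-\gamma_i^\theta)\,\mathbb I\{1-\gamma_i^\theta\ge\tfrac1L\}\big]\,d\theta.$$

The symmetric bound for $I_t$ involves the same sets. Add the two bounds with weights $\lambda$ and $1-\lambda$, and choose a $\theta$ at which the integrand is at most its average. This gives (6). ∎

## B Proof of Theorem 2

### B.1 Transfer to functions on $\mathbb R^d$

Let $m(u,e,e')=p(u)\rho_W(u,e)\rho_Z(u,e')$ on $\Omega\times\mathbb R^{2d}$. In integrals over $(u,e,e')$, the function $f$ is evaluated at $u+\sigma e$ and the function $g$ at $u+\sigma e'$.

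**Lemma 10** *Fix a compact set $\mathcal K\subset\{m>0\}$ and $\varepsilon>0$. There is $\delta>0$ such that, for small $\sigma$ and all $\mathcal S,\mathcal T$, some $f,g:\mathbb R^d\to[0,1]$ satisfy:*

*(i) On $\mathcal K$, $f=0$ where $\phi(u)<\delta$, and $f=1$ where $\phi(u)>1-\delta$. The same holds for $g$ and $\gamma$.*

*(ii)* $\displaystyle\int_{\mathcal K}m\,[\lambda f(1-g)+(1-\lambda)g(1-f)]\le(1+\varepsilon)\,\mathcal E(\mathcal S,\mathcal T).$

*Proof.* Compose the simulation kernel with the encoder, and let $f_0:\mathbb R^d\to[0,1]$ be the resulting probability of $\mathcal S$. Then

$$\tilde\phi(u):=\int f_0(u+\sigma e)\rho_W(u,e)\,de=\phi(u)+o(1),$$

uniformly in $u$ and $\mathcal S$.

Fix a small $\zeta>0$. Let $f_1$ be the average of $f_0$ over balls of radius $\zeta\sigma$. Obtain $f$ from $f_1$ by rounding values below $\zeta$ to $0$ and values above $1-\zeta$ to $1$. Then

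$$f\le f_1/(1-\zeta),\qquad1-f\le(1-f_1)/(1-\zeta).$$

Define $\tilde\gamma$ and $g$ in the same way.

For small $\zeta$, the density $\rho_W$ is bounded below on the $\zeta$-neighborhood of $\mathcal K$. So if $f>0$ at a point of $\mathcal K$, then $f_1\ge\zeta$ there, and $\tilde\phi(u)\ge2\delta$ for some $\delta=\delta(\mathcal K,\zeta)>0$. Likewise, $f<1$ forces $1-\tilde\phi(u)\ge2\delta$. The same argument applies to $g$, which proves (i).

On $\mathcal K$, shifting $e$ and $e'$ by at most $\zeta$ changes $m$ by a factor that tends to $1$ uniformly as $\zeta\to0$. Undoing the ball averages gives, for each section $\mathcal K_u$,

$$\iint_{\mathcal K_u}m\,f(1-g)\,de\,de'\le(1+\varepsilon/2)\,p(u)\,\tilde\phi(u)(1-\tilde\gamma(u)),$$

once $\zeta$ is small enough.

By (i), the left side vanishes unless $\phi\ge\delta$ and $1-\gamma\ge\delta$. In that case the simulation errors are relative errors of size $o(1)$, and $1-\gamma\ge1/L$. The density of $U$ is also $(1+o(1))p$. Treat $g(1-f)$ symmetrically and integrate over $u$ to obtain (ii). ∎

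### B.2 Compactness

Order the sets $E_{i,\sigma}$ of Lemma 9 by decreasing volume, padding the list with empty sets.

Each point of $\Omega$ lies in a ball $O$ for which there are balls $B,B'$ with $\mathcal K=\overline{O\times B\times B'}\subset\{m>0\}$. Apply Lemma 10 to each pair $(\mathcal S_i,\mathcal T_i)$. Since $|f-g|\le f(1-g)+g(1-f)$, inequality (6) gives

$$\sum_i\int_{\mathcal K}|f_i-g_i|=O(\sigma).$$

Let $\omega$ be a smooth probability density supported in $B$, and put $v_i(u)=\int f_i(u+\sigma e)\omega(e)\,de$. Since $\int\nabla\omega=0$, we have for every $e'$

$$\sigma\nabla v_i(u)=-\int\big[f_i(u+\sigma e)-g_i(u+\sigma e')\big]\nabla\omega(e)\,de.$$

Averaging over $e'\in B'$ gives $\sum_i\int_O|\nabla v_i|\le C_O$.

By Lemma 10(i), $v_i$ equals the indicator of $E_{i,\sigma}$ at every good point of $O$, and the other points have vanishing volume. Compactness in BV and a diagonal argument give a subsequence along which $E_{i,\sigma}\to E_i$ in measure for every $i$. The limits are disjoint and have locally finite perimeter.

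It remains to show that no mass escapes into small cells. For $i>k$ we have $|E_{i,\sigma}|\le|\Omega|/k$. So $v_i$ vanishes on at least half of $O$ when $k$ is large and $\sigma$ is small. The Hölder and Sobolev–Poincaré inequalities then give

$$\sum_{i>k}|E_{i,\sigma}\cap O|\le C\sum_{i>k}|E_{i,\sigma}|^{1/d}\int_O|\nabla v_i|\le C_O'\,k^{-1/d}.$$

Thus $\Pi=(E_i)$ partitions $\Omega$ up to a null set. By Lemma 9, both $S$ and $T$ converge to $\Pi$, and $\phi_i,\gamma_i\to\mathbb I_{E_i}$ in measure. The sets $E_{i,\sigma}$ do not depend on $\lambda$, so neither does the subsequence.

### B.3 The sharp constant

Fix $i$ and drop it from the notation. By (6) and Fatou's lemma for sums, it suffices to prove

$$\liminf\mathcal E(\mathcal S,\mathcal T)/\sigma\ge F_\lambda(E).\tag{8}$$

Call $\kappa\in C_c^\infty(\{m>0\})$ *admissible* if

$$-(1-\lambda)m\le\kappa\le\lambda m,\qquad\iint\kappa(u,e,e')\,de\,de'=0\ \text{ for all }u.$$

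Apply Lemma 10 with $\mathcal K=\operatorname{supp}\kappa$. Since $f-g=f(1-g)-g(1-f)$, part (ii) gives

$$\int\kappa\,(f-g)\le(1+\varepsilon)\,\mathcal E(\mathcal S,\mathcal T).$$

A change of variables and the zero-mean condition give $\int\kappa(u+\sigma e,e,e')f(u+\sigma e)=0$. Expanding $\kappa$ in its first argument, we get

$$\int\kappa f=-\sigma\int\langle\nabla_u\kappa,e\rangle f+O(\sigma^2).$$

By part (i), $f=\mathbb I_E(u)$ on $\mathcal K$ outside a set of vanishing measure. Treat $g$ in the same way, and put $\xi(u)=\iint\kappa\,(e'-e)\,de\,de'$. Since $\varepsilon$ is arbitrary, the Gauss–Green formula gives

$$\liminf\frac{\mathcal E(\mathcal S,\mathcal T)}\sigma\ge\int_E\operatorname{div}\xi=\int_{\partial^*E}\langle\xi,\nu_E\rangle\,d\mathcal H^{d-1}.\tag{9}$$

We now optimize over $\kappa$. Fix $(u_0,\nu_0)$, and let $s$ be a $\lambda$-quantile of $\langle N,\nu_0\rangle$ at $u_0$. The function

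$$k(e,e')=\lambda-\mathbb I\{\langle e'-e,\nu_0\rangle\le s\}$$

has mean zero and satisfies $\mathbb E[k\,\langle N,\nu_0\rangle]=\tau_\lambda(u_0,\nu_0)$.

Approximate the positive and negative parts of $k\,m(u_0,\cdot,\cdot)$ from below in $L^1(1+\|e\|+\|e'\|)$. Use smooth compactly supported functions that lie strictly below these parts on their supports. Then scale down the one with the larger integral, so that the two integrals agree. Their difference $\kappa_0(e,e')$ satisfies the admissibility constraints for all $u$ near $u_0$. For any prescribed $\varepsilon'>0$, we can also arrange that its vector $\xi_0$ obeys

$$\langle\xi_0,\nu\rangle\ge p(u)\tau_\lambda(u,\nu)-\varepsilon'$$

on a neighborhood of $(u_0,\nu_0)$.

Fix an open set $\Omega'\Subset\Omega$. Countably many such neighborhoods cover all pairs $(u,\nu)$. By inner regularity, there are finitely many disjoint compact sets $C_j\subset\partial^*E\cap\Omega'$ that miss at most $\varepsilon'$ of its surface measure and on each of which $(u,\nu_E(u))$ stays in one neighborhood. Let $\kappa_j$ be the corresponding functions.

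Choose smooth cutoffs $0\le\chi_j\le1$, equal to $1$ on $C_j$, with disjoint supports in $\Omega'$ on which $\kappa_j$ satisfies the constraints. Then $\kappa=\sum_j\chi_j(u)\kappa_j(e,e')$ is admissible. All admissible $\kappa$ give uniformly bounded $\xi$, so the omitted part of the boundary contributes $O(\varepsilon')$ to (9). Letting $\varepsilon'\to0$ and $\Omega'\uparrow\Omega$ proves (8). ∎

## C Attainment

### C.1 Proof of Proposition 7

Let $\Gamma$ be the union of the hyperplanes. An abstention, a disagreement or a wrong label requires

$$\operatorname{dist}(U,\Gamma)\le2K\sigma+\|\hat W-U\|+\|\hat Z-U\|.$$

By Chebyshev's inequality, this event has conditional probability at most $C/(1+t^2)$ at distance $\sigma|t|$ from $\Gamma$. Its total probability is therefore $O(\sigma)$. This proves convergence to the partition.

The same bound justifies dominated convergence in the coordinates $u=y+\sigma t\nu$ around each hyperplane. Let $y$ lie in the relative interior of a face of $E_i$, with outer normal $\nu$. By the estimation assumption,

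$$P(S=i,\ T\ne i\mid U=u)\to P\big(-K-\langle\epsilon_Z,\nu\rangle\le t<-K-s_i(y)-\langle\epsilon_W,\nu\rangle\big).$$

The integral of this limit over $t$ is $\mathbb E(\langle N,\nu\rangle-s_i(y))_+$. At almost every other $y\in\Gamma$, the limit is zero. So $q_o=P(S\ne0,\ T\ne S)$ satisfies

$$q_o/\sigma\to\sum_i\int_{\partial^*E_i\cap\Omega}p\,\mathbb E(\langle N,\nu\rangle-s_i)_+.$$

The information $I_o$ is at most the conditional entropy of $T$ given $S$. With $h_2$ the binary entropy, Fano's inequality gives

$$I_o\le h_2(q_o)+\big(q_o+P(S=0)\big)\log(k+1)\le q_oL+O(\sigma).$$

The bound for $I_t$ is symmetric. ∎

### C.2 Proof of Theorem 3

For the lower bound, we may assume the lower limit is finite. Apply Theorem 2 to nearly optimal encoders along a sequence attaining it. The limiting partition has risk at most $r$.

For the upper bound, take $\Pi$ with $\mathcal R(\Pi)<r$ and $F_\lambda(\Pi)<\infty$. Merging all cells beyond a large index changes both quantities arbitrarily little, so assume $\Pi$ is finite.

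Braides et al. (2017) prove the following. A finite partition of a bounded Lipschitz domain into sets of finite perimeter is an $L^1$ limit of polyhedral partitions whose total perimeters converge to its own.

By lower semicontinuity, the perimeter of each cell then converges. Reshetnyak's continuity theorem gives convergence of $F_\lambda$, and the risks converge too. So assume $\Pi$ is polyhedral.

The minimizing quantiles in (2) are uniformly bounded. Approximate them in $L^1(\partial^*E_i)$ by continuous offsets $s_i$. Proposition 7 then gives encoders whose risks are eventually below $r$ and whose $\limsup I_\lambda/(\sigma L)$ exceeds $F_\lambda(\Pi)$ by arbitrarily little.

Finally, $V_\lambda$ is monotone, so it has at most countably many discontinuities. ∎

## D Proofs of the Corollaries

**Corollary 4.** For a standard normal $G$, we have $\mathbb E(G-s)_+=\psi(s)$ and $\psi(-s)=\psi(s)+s$. The function $\lambda\psi(s)+(1-\lambda)\psi(-s)$ has derivative $\Phi(s)-\lambda$, so its minimum is $\varphi(\Phi^{-1}(\lambda))$. This gives the formula for $V_\lambda$.

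For sufficiency, follow Appendix C.2 with offsets approximating $s\sqrt{\nu^\top\Sigma\nu}$, and take a diagonal sequence.

For necessity, write $\mathcal P=\mathcal P(r)$ and put $s=(c_t-c_o)/\mathcal P$. Then $c_o-\mathcal P\psi(s)=c_t-\mathcal P\psi(-s)$. Theorem 3 with $\lambda=\Phi(s)$ shows that this common value is nonnegative. ∎

**Corollary 5.** We have $2V_{1/2}=\sqrt{2/\pi}\,\mathcal P$. It suffices to show, for every $r\in(0,1)$, that

$$\mathcal P(r)\sim2(1-r)/v\quad(d=1),\qquad\mathcal P(r)\sim2\cdot12^{1/4}(1-r)/\sqrt v\quad(d=2).$$

These expressions are continuous in $r$, so they also govern $\mathcal P(r-)$.

For the upper bounds, cut off by a hyperplane a part of $\Omega$ with probability slightly above $1-r$. Tile it with intervals or regular hexagons of volume $v$, and keep the remainder as one cell. Such a hexagon has perimeter $2\cdot12^{1/4}\sqrt v$.

For the planar lower bound, we use the finite form of Hales's theorem. For finitely many disjoint bounded planar sets $B_j$ of finite perimeter,

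$$\mathcal H^1\Big(\bigcup_j\partial^*B_j\Big)\ge12^{1/4}\sum_j\min(1,|B_j|).$$

Cover all but $\varepsilon$ of the probability by finitely many disjoint open squares $Q\subset\Omega$, on each of which $\max p\le(1+\varepsilon)\min p$. A feasible partition satisfies

$$1-r\le\varepsilon+\sum_Q\max_Qp\ \sum_i\min(v,|E_i\cap Q|).$$

Almost every interface point borders exactly two cells. Apply Hales's theorem, rescaled, to the first $k$ sets $E_i\cap Q$, and let $k\to\infty$:

$$\tfrac12\sum_i\mathcal H^1(\partial^*E_i\cap Q)+\mathcal H^1(\partial Q)\ge12^{1/4}v^{-1/2}\sum_i\min(v,|E_i\cap Q|).$$

Multiply by $\min_Qp$ and sum over $Q$. Then let $v\to0$, and finally $\varepsilon\to0$.

For $d=1$, replace Hales's theorem by the fact that an interval with $k$ cut points meets at most $k+1$ cells. ∎

**Corollary 6.** For a bounded function $b$, let $\bar b=\mathbb E[b(U)|\Pi(U)]$. Convergence of risks under squared loss shows that the decoded cell mean is an asymptotically optimal predictor of $b(U)$ from $S$. By the Pythagorean identity, $\mathbb E[b(U)|S]-\bar b\to0$ in $L^2$. The same holds for $T$. Hence $h(S)-\bar b_Y\to0$ and $q(T)-\bar b_A\to0$ in $L^2$.

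The probability of arm $a$ tends to $\pi_a=1/\mathbb Eb_A$. Using $S\perp A\mid U$, the means over both arms of $h$, $\mathbb I(A=a)qY$ and $\mathbb I(A=a)qh$ equal, up to $o(1)$,

$$\pi_a\mathbb E[b_Ah],\qquad\pi_a\mathbb E[q\,b_Y],\qquad\pi_a\mathbb E[qh].$$

Each tends to $\pi_a\mathbb E[\bar b_A\bar b_Y]$, while the target tends to $\pi_a\mathbb E[b_Ab_Y]$. This proves the bias formula.

Now let $d=1$, and suppose $\Pi$ has $k$ cut points. Then $k\le CF_{1/2}(\Pi)$, and there are at most $k+1$ cells. Writing each covariance with two independent copies of $U$ shows that the within-cell covariances share one sign and have magnitude at least $c\,\mathrm{Var}(U|E_i)$. Finally,

$$\mathbb E\,\mathrm{Var}(U|\Pi(U))\ge\frac{\min p}{12}\sum_i|E_i|^3\ge\frac{|\Omega|^3\min p}{12(k+1)^2}.\qquad∎$$
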